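\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eins}{\mathbbm{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Deterministic Multi-User Identification over Bosonic Channels beyond Coherent States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the scaling of deterministic identification over $k$ uses of a bosonic channel with thermal noise when the signatures need not be coherent states. For fixed mean energy $E>0$, fixed noise $N\ge0$ and polynomially vanishing errors, coherent signatures support at most $\exp(k\log k-k\log\log k+O(k))$ users. We prove that under the same conditions the optimal logarithm of the number of users is $\frac12k^2\log k-\frac12k^2\log\log k+O(k^2)$ for pure Gaussian signatures, and $\Theta(k^2/\log k)$ for arbitrary pure product signatures. Our codes use heterodyne receivers, while our converses hold for all quantum receivers.
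\end{abstract}

\section{Introduction}

In the identification problem of Ahlswede and Dueck \cite{AD}, each receiver cares about one message and asks whether it is the one being sent. Randomized encoders can serve doubly exponentially many such receivers. The same is true of pure-state encoders for finite-dimensional quantum channels of positive capacity, provided that arbitrary entanglement across the channel uses is available \cite{Winter,ZeroEntropy}. For product inputs, Colomer, Deppe, Boche and Winter showed that the message length in $k$ uses of a finite-dimensional channel is at most of order $k\log k$, with a prefactor governed by a Minkowski dimension \cite{Dimension,QHT}.

The scale $k\log k$ had been found earlier for classical Gaussian channels \cite{Fading}. There the achievable prefactor was raised from $1/4$ to $3/8$ by the galaxy codes of \cite{Galaxy}, and then to the optimal value $1/2$ in \cite{Optimal}. Huffmann and Boche treated general additive Gaussian noise by lattice methods \cite{HB}.

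For the bosonic channel, Elmas and N\"otzel \cite{EN} give each user a coherent state as its signature. For polynomially vanishing errors they state the law
\begin{equation}\label{eq:old}
\log M_k=k\log k-k\log\log k+O(k)
\end{equation}
for the largest number $M_k$ of users. Achievability of the leading term also follows from \cite{Optimal} by heterodyne detection. The converse in \cite{EN} concerns coherent states only, so it leaves open what the channel itself permits. The use of squeezed encodings was suggested, for a broadcast model, in \cite{AN}.

We keep the channel, the energy constraint and the error criterion of \cite{EN}, and remove the restriction to coherent states. Let both errors be at most $e^{-L}$. For pure Gaussian signatures that factorize over blocks of $b$ modes, we prove
\begin{equation}\label{eq:new1}
\log M_k=\frac{k(b+3)}2\log\frac kL+O(kb),
\end{equation}
for fixed $E,N$ and uniformly over all divisors $b$ of $k$ and all $3\le L\le k$. Single-mode squeezing therefore doubles the capacity, and general Gaussian states reach the order $k^2\log k$. For arbitrary pure product signatures, $L\ge3$ and $k/L$ large in terms of $E,N$, we prove
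\begin{equation}\label{eq:new2}
\log M_k=\Theta\!\left(\frac{E}{N+1}\cdot\frac{k^2}{L}\right)
\end{equation}
with universal constants. Thus the $k\log k$ scale of finite-dimensional channels fails for the bosonic channel even without entanglement.

\section{Model}

Logarithms are natural. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\bar n(\psi)$ is the mean total photon number of $\psi$.

The channel $\Phi_N$ applies a random displacement with law $\mathcal{CN}(0,N)$, $N\ge0$. It maps the coherent state $|\alpha\rangle$ to the displaced thermal state $S_N(\alpha)$. Coherent-state projectors span a dense subspace of the trace class, so $\Phi_N$ is the only quantum channel that extends the map $\alpha\mapsto S_N(\alpha)$ of \cite{EN}.

\begin{definition}[Code]
Let $\mathcal S$ be a class of pure $k$-mode states. A $(k,M,L)$ code in $\mathcal S$ is a list of signatures $\psi_1,\dots,\psi_M\in\mathcal S$ with $\bar n(\psi_m)\le kE$, together with tests $0\le\Pi_m\le\eins$, such that the outputs $\rho_m=\Phi_N^{\otimes k}(\psi_m)$ obey
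\[
1-\tr\rho_m\Pi_m\le e^{-L},\qquad \tr\rho_{m'}\Pi_m\le e^{-L}
\]
for all $m$ and all $m'\ne m$. The largest such $M$ is $M_k(\mathcal S,L)$.
\end{definition}

For a divisor $b$ of $k$, split the modes into $k/b$ consecutive blocks. Let $\mathcal P_b$ consist of all pure states that are products over the blocks, and let $\mathcal G_b\subset\mathcal P_b$ consist of the Gaussian ones. Let $\mathcal G_0$ be the class of coherent states. We call $b$ \emph{admissible} if $b=0$ or $b$ divides $k$, and put
\[
D_0=k,\qquad D_b=k(b+3)/2\quad(b\ge1).
\]

We use the following standard facts \cite{Serafini}, in units where the vacuum has covariance $I$. A pure Gaussian state is specified by a mean $\mu\in\mathbb R^{2k}$ and a positive definite matrix $V$ with $V\Omega V=\Omega$, where $\Omega$ is the symplectic form. It has $\det V=1$, Wigner function $\mathcal N(\mu,V)$, and
\begin{equation}\label{eq:energy}
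4\bar n=\tr(V-I)+\|\mu\|^2.
\end{equation}
For two such states, with $\bar V=(V+V')/2$ and $\Delta=\mu-\mu'$,
\begin{equation}\label{eq:overlap}
|\langle\psi|\psi'\rangle|^2=(\det\bar V)^{-1/2}\exp\bigl(-\tfrac14\Delta^T\bar V^{-1}\Delta\bigr).
\end{equation}
Heterodyne detection is the POVM $\pi^{-k}|z\rangle\langle z|\,dz$ on $\mathbb C^k$. If it is applied after the channel, then $Y=2(\operatorname{Re}z,\operatorname{Im}z)$ satisfies
\begin{equation}\label{eq:het}
Y\sim\mathcal N\bigl(\mu,\,V+(2N+1)I\bigr).
\end{equation}

\section{Results and Sketch of Proof}

\begin{theorem}[Gaussian identification bound]\label{thm:ach}
For $E>0$ and $N\ge0$ there is $c=c(E,N)>0$ such that for all $k$, all admissible $b$ and all $L\ge3$,
\[
M_k(\mathcal G_b,L)\ge(ck/L)^{D_b}.
\]
The bound is attained with heterodyne receivers.
\end{theorem}

The exponent $D_b$ cannot be increased by any receiver.

\begin{theorem}[Gaussian converse bound]\label{thm:conv}
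For all $E>0$, $N\ge0$, all $k$, all admissible $b$ and all $L\ge3$,
\[
M_k(\mathcal G_b,L)\le e\,(D_b+1)\left(1+2E+\frac{8kE}{L}\right)^{D_b}.
\]
\end{theorem}

Without the Gaussian restriction, a power of $k/L$ takes the place of its logarithm.

\begin{theorem}[Arbitrary block-product signatures]\label{thm:prod}
For every $b\ge1$ there are $c_b,C_b>0$, depending only on $b$, with the following property. Let $E>0$, $N\ge0$ and $\Gamma=E/(N+1)$. There is $K_0=K_0(b,E,N)$ such that, whenever $b$ divides $k$ and $3\le L\le\min\{k/K_0,\,k^{1/b}\}$,
\[
c_b\,k\left(\frac{\Gamma k}{L}\right)^{b}\le\log M_k(\mathcal P_b,L)\le C_b\,k\left(\frac{\Gamma k}{L}\right)^{b}.
\]
The lower bound is attained with heterodyne receivers.
\end{theorem}

For Theorem \ref{thm:ach} we parametrize the pure covariance matrices by a linear space whose coordinates are expectations of quadratic forms in $Y$. In that space we place a layered code whose losses per coordinate are summable over the layers. Theorem \ref{thm:conv} is a volume comparison on the manifold of Gaussian states. The signatures for Theorem \ref{thm:prod} are close to the vacuum in each block, with a small component spread over many bright coherent states. The matching converse is an entropy estimate for ellipsoids.

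Both converses start from the following observation, as in \cite{EN}.

\begin{lemma}\label{lem:fid}
In a $(k,M,L)$ code with $L\ge3$, all $m\ne m'$ satisfy
\[
|\langle\psi_m|\psi_{m'}\rangle|^2\le F(\rho_m,\rho_{m'})<e^{-L/2}.
\]
\end{lemma}
\begin{IEEEproof}
The first inequality is monotonicity of the fidelity. The test $\Pi_m$ shows that $\frac12\|\rho_m-\rho_{m'}\|_1\ge1-2e^{-L}$. The Fuchs--van de Graaf inequality then gives $F\le4e^{-L}$, and $\log4<L/2$.
\end{IEEEproof}

The Gaussian construction needs two standard tail estimates, whose proofs are recalled in Section \ref{sec:tail}.

\begin{lemma}\label{lem:tail}
(a) Let $W\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|\le\sigma^2$. For a vector $u\ne0$, a symmetric matrix $A\ne0$ and $t>0$,
\[
\mathbb P(\langle u,W\rangle\ge t)\le e^{-t^2/(2\sigma^2\|u\|^2)},
\]
\begin{multline*}
\mathbb P(W^TAW-\tr A\Sigma\ge t)\\
\le\exp\Bigl(-\frac18\min\Bigl\{\frac{t^2}{\sigma^4\|A\|_F^2},\frac{t}{\sigma^2\|A\|}\Bigr\}\Bigr).
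\end{multline*}
(b) Let $B_i$ be real symmetric $2b\times2b$ matrices that are orthonormal for the trace inner product, and let $\varepsilon_i$ be independent uniform signs. For every integer $l\ge1$,
\[
\mathbb P\Bigl(\bigl\|\textstyle\sum_i\varepsilon_iB_i\bigr\|>8l\sqrt b\Bigr)\le2^{-l}.
\]
\end{lemma}

\section{Signatures via Layered Codes and Superpositions}

\subsection{A layered code}

Testing one projection per layer is an idea of \cite{Galaxy,Optimal}. We combine it with a digit expansion in the manner of Leech and Sloane \cite{LS}, and with pigeonholing of a norm. The latter device goes back to Behrend \cite{Behrend}, and is applied to entropies in \cite{Dimension,QHT}.

Put $s_j=2^jj/(j+1)$ for $j\ge0$, and $a_j=s_j-s_{j-1}\in(0,2^j)$ for $j\ge1$. For a tuple $u=(u_1,\dots,u_J)$ of vectors in $\{\pm1\}^n$, let
\[
x(u)=\sum_{j=1}^Ja_ju_j\in[-2^J,2^J]^n.
\]

\begin{lemma}\label{lem:layers}
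There is a universal $\theta>0$ such that, for all $n,J\ge1$ and all $G_1,\dots,G_J\subseteq\{\pm1\}^n$, some $\mathcal C\subseteq G_1\times\dots\times G_J$ has
\[
|\mathcal C|\ge e^{-2n-6J^2}\textstyle\prod_j|G_j|
\]
and the following property. For distinct $u,u'\in\mathcal C$ there is a $j$ with
\begin{equation}\label{eq:gap}
\langle u_j,\,x(u)-x(u')\rangle\ge2\theta nj.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\eta_j=(j+1)^{-4}$. A Hamming ball of radius $\eta_jn$ has at most $e^{2n\sqrt{\eta_j}}$ points, because the binary entropy of $\eta$ is at most $2\sqrt\eta$. Greedy selection gives $\mathcal C_j\subseteq G_j$ with minimum distance at least $\eta_jn$ and $|\mathcal C_j|\ge e^{-2n/(j+1)^2}|G_j|$. Hence $\prod_j|\mathcal C_j|\ge e^{-2n}\prod_j|G_j|$.

Let $x_j(u)=\sum_{i\le j}a_iu_i$. Every coordinate of $x_j(u)$ has the sign of the same coordinate of $u_j$, and has modulus at least
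\[
g_j:=a_j-s_{j-1}=\frac{2^j}{j(j+1)}.
\]
Put $t_j=n\eta_jg_j$. Since $\|x_j(u)\|_1<n2^j$, the integer $\lfloor\|x_j(u)\|_1/t_j\rfloor$ takes at most $(j+1)^6\le e^{6j}$ values. Let $\mathcal C$ be a largest subset of $\prod_j\mathcal C_j$ on which all $J$ of these integers are constant. It has the required size.

For distinct $u,u'\in\mathcal C$, let $j$ be the largest index with $u_j\ne u_j'$. Then $x(u)-x(u')=x_j(u)-x_j(u')$. At least $\eta_jn$ coordinates of $x_j(u')$ have sign opposite to $u_j$, so
\[
\langle u_j,x(u)-x(u')\rangle\ge\|x_j(u)\|_1-\|x_j(u')\|_1+2t_j\ge t_j.
\]
This gives \eqref{eq:gap} with $2\theta=\min_{j\ge1}2^j(j+1)^{-7}$.
\end{IEEEproof}

\subsection{Gaussian signatures}

Let $b\ge1$. Order the quadratures in each block so that $\Omega$ has blocks $\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. Let $\mathcal X$ be the space of block-diagonal matrices with blocks $\left(\begin{smallmatrix}P&Q\\Q&-P\end{smallmatrix}\right)$, where $P,Q$ are real symmetric $b\times b$ matrices. Its dimension is $n=k(b+1)$.

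\begin{lemma}\label{lem:chart}
For $X\in\mathcal X$, the matrix $V(X)=\sqrt{I+X^2}+X$ is the covariance of a state in $\mathcal G_b$. For all $A\in\mathcal X$,
\[
\tr A\bigl(V(X)+(2N+1)I\bigr)=\tr AX.
\]
\end{lemma}
\begin{IEEEproof}
The matrix $V(X)$ is block diagonal and positive definite. Elements of $\mathcal X$ anticommute with $\Omega$, so $\sqrt{I+X^2}$ commutes with $\Omega$. Therefore
\[
V(X)\Omega V(X)=\Omega\bigl(\sqrt{I+X^2}-X\bigr)V(X)=\Omega.
\]
If $B$ commutes with $\Omega$, then $\tr AB=\tr\Omega AB\Omega^{-1}=-\tr AB$, so $\tr AB=0$. Apply this to $B=\sqrt{I+X^2}+(2N+1)I$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Let $K=K(E,N)\ge1$ be a constant to be fixed below, and put $c=e^{-18}/(4K)$. If $k<4KL$, a code with one user suffices. Otherwise let $J\ge1$ be the largest integer with $k4^{-J}\ge KL$. Note that $J^2\le4^J\le k$. Assume first that $b\ge1$.

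\emph{Codebooks.} Apply Lemma \ref{lem:layers} in dimension $2k$, with all sign vectors allowed, to obtain $\mathcal C$ with $|\mathcal C|\ge2^{2kJ}e^{-10k}$.

Choose an orthonormal basis of $\mathcal X$ whose elements are each supported on one block. Let $\mathsf X:\mathbb R^n\to\mathcal X$ be the resulting isometry, and put
\[
G_j=\{w\in\{\pm1\}^n:\|\mathsf X(w)\|\le8(J+1-j)\sqrt b\}.
\]
With $l=J+1-j$, Lemma \ref{lem:tail}(b) and independence of the blocks give $2^{-n}|G_j|\ge(1-2^{-l})^{k/b}\ge\exp(-2^{1-l}k)$. Lemma \ref{lem:layers} thus yields $\mathcal C'\subseteq\prod_jG_j$ with $|\mathcal C'|\ge2^{nJ}e^{-2n-8k}$.

The users are the pairs $(u,v)\in\mathcal C\times\mathcal C'$. Since $D_b=k+n/2$ and $4^J>k/(4KL)$, their number is at least
\[
(e^{-18}4^J)^{D_b}\ge(ck/L)^{D_b}.
\]

\emph{Signatures.} Let $\kappa=\sqrt E\,2^{-J}$ and $\kappa'=\kappa/(32\sqrt b)$. User $(u,v)$ is given the state with mean $\mu_u=\kappa x(u)$ and covariance $V(X_v)$, where $X_v=\kappa'\mathsf X(x(v))$. Then $\|\mu_u\|^2\le2kE$ and
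\[
\|X_v\|\le8\kappa'\sqrt b\sum_{j=1}^J2^j(J+1-j)\le\sqrt E.
\]
As $\tr X_v=0$, we have $\tr(V(X_v)-I)\le\frac12\tr X_v^2\le kE$. By \eqref{eq:energy} the energy constraint holds. By \eqref{eq:het}, the covariance of $Y$ has norm at most $\sigma^2:=2N+2+2\sqrt E$ for every signature.

\emph{Tests.} User $(u,v)$ sets $A_j=\mathsf X(v_j)$ and computes
\begin{align*}
T_j&=\langle u_j,Y-\mu_u\rangle,\\
T_j'&=(Y-\mu_u)^TA_j(Y-\mu_u)-\tr A_jX_v.
\end{align*}
It accepts if $T_j>-\tau_j$ and $T_j'>-\tau_j'$ for all $j\le J$, where $\tau_j=2k\theta\kappa j$ and $\tau_j'=n\theta\kappa'j$.

We have $\|u_j\|^2=2k$, $\|A_j\|_F^2=n$ and $\|A_j\|\le8J\sqrt b$. Using $n/b\ge k$ and $J\le2^J$, each of
\[
\frac{\tau_j^2}{\|u_j\|^2},\qquad\frac{(\tau_j')^2}{\|A_j\|_F^2},\qquad\frac{\tau_j'}{\|A_j\|}
\]
is at least $c_1jk4^{-J}\ge c_1KjL$, where $c_1>0$ depends only on $E$. Fix $K$ so large that the two bounds of Lemma \ref{lem:tail}(a), for $(\pm u_j,\tau_j)$ and for $(\pm A_j,\tau_j')$, are at most $e^{-2jL}$.

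\emph{Errors.} If $(u,v)$ is sent, all $T_j$ and $T_j'$ have mean zero, by Lemma \ref{lem:chart}. The user then rejects with probability at most $2\sum_{j\ge1}e^{-2jL}\le e^{-L}$.

If $(u',v')$ with $u'\ne u$ is sent, \eqref{eq:gap} gives a $j$ with $\mathbb ET_j\le-2\tau_j$. If $(u,v')$ with $v'\ne v$ is sent, then $Y-\mu_u$ is centered, and Lemma \ref{lem:chart} and \eqref{eq:gap} give a $j$ with
\[
\mathbb ET_j'=\kappa'\langle v_j,x(v')-x(v)\rangle\le-2\tau_j'.
\]
In either case user $(u,v)$ accepts with probability at most $e^{-2L}$.

For $b=0$, use only $\mathcal C$, the covariance $I$ and the statistics $T_j$.
\end{IEEEproof}

\subsection{Non-Gaussian signatures}

Adding a small high-energy component to the vacuum is a way of packing energy-constrained states that is known from tomography \cite{Mele}. Here that component must stay recognizable after thermal noise, so we build it from well separated coherent states.

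\begin{IEEEproof}[Proof of the lower bound in Theorem \ref{thm:prod}]
Consider one block, with heterodyne outcome $z\in\mathbb C^b$ after the channel. At the channel input, the event $z\in A$ is represented by an operator $T_A=\pi^{-b}\int h_A(\zeta)|\zeta\rangle\langle\zeta|\,d\zeta$ with $0\le h_A\le1$. For coherent states this implies
\begin{align}
|\langle\beta|T_A|\beta'\rangle|&\le\pi^{-b}\!\int e^{-(\|\zeta-\beta\|^2+\|\zeta-\beta'\|^2)/2}d\zeta\nonumber\\
&=e^{-\|\beta-\beta'\|^2/4}.\label{eq:offdiag}
\end{align}
On input $|\beta\rangle$ we have $z\sim\mathcal{CN}(\beta,(N+1)I)$.

Let $\epsilon=1/100$ and $s=\lambda\sqrt{N+1}$, and let $Q_\beta$ be the open cube of side $s$ centered at $\beta$ in $\mathbb C^b\cong\mathbb R^{2b}$. Choose $\lambda\ge1$, depending only on $b$, so large that
\begin{equation}\label{eq:spacing}
\sum_{\nu\in\mathbb Z^{2b}\setminus\{0\}}e^{-\lambda^2\|\nu\|^2/4}\le\epsilon,\qquad\langle\beta|T_{Q_\beta}|\beta\rangle\ge1-\epsilon.
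\end{equation}
Put $p=300bL/k$, and let $r$ be the largest even integer with $9ps^2r^2\le E$. A large $K_0$ makes $p$ as small as we wish. In particular we may assume $r^2\ge\Gamma/(36\lambda^2p)$.

Label the $r^{2b}=:2n$ points of $s\{r+1,\dots,2r\}^{2b}$ as $\beta_{i,\pm}$, $1\le i\le n$. For $w\in\{\pm\}^n$ define
\[
\phi_w=\frac1{\sqrt n}\sum_i|\beta_{i,w_i}\rangle,\qquad
\psi_w=\frac{|0\rangle+\sqrt p\,\phi_w}{\||0\rangle+\sqrt p\,\phi_w\|},
\]
and $A_w=\bigcup_iQ_{\beta_{i,w_i}}$.

By \eqref{eq:spacing} and a row-sum bound, the Gram matrix of the $|\beta_{i,\pm}\rangle$ has norm at most $1+\epsilon$. The denominator of $\psi_w$ is therefore $1+O(\sqrt p)$, and it is at least $1$ because $\langle0|\phi_w\rangle>0$. The annihilation operators kill the vacuum and have the coherent states as eigenvectors. Hence
\[
\bar n(\psi_w)\le p(1+\epsilon)\max_{i,\pm}\|\beta_{i,\pm}\|^2\le9bps^2r^2\le bE.
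\]

Let $d_H$ denote Hamming distance. By \eqref{eq:offdiag} and \eqref{eq:spacing}, $\langle\phi_{w'}|T_{A_w}|\phi_{w'}\rangle$ is within $2\epsilon$ of $1-d_H(w,w')/n$. One $\epsilon$ accounts for the diagonal terms and one for all others. Moreover,
\[
\langle0|T_{A_w}|0\rangle\le\mathbb P(\operatorname{Re}z_1\ge sr\mid\text{vacuum})\le e^{-r^2}=o(p)
\]
as $p\to0$. By Cauchy--Schwarz, the cross term $2\sqrt p\operatorname{Re}\langle0|T_{A_w}|\phi_{w'}\rangle$ is $o(p)$ as well. So for $K_0$ large, and all $w,w'$,
\begin{equation}\label{eq:hit}
\Bigl|\langle\psi_{w'}|T_{A_w}|\psi_{w'}\rangle-p\Bigl(1-\frac{d_H(w,w')}n\Bigr)\Bigr|\le3\epsilon p.
\end{equation}

The Gilbert--Varshamov bound gives a binary code of length $nk/b$, relative distance at least $1/4$ and size at least $e^{nk/(8b)}$. Cut each word into $k/b$ pieces $w^{(t)}$ of length $n$, and use the signature $\bigotimes_t\psi_{w^{(t)}}$. The user counts the blocks $t$ whose outcome lies in $A_{w^{(t)}}$.

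This count is a sum of independent Bernoulli variables. Put $\ell=pk/b=300L$. By \eqref{eq:hit}, the mean count lies in $[0.97\ell,1.03\ell]$ under the user's own signature, and is at most $0.78\ell$ under any other. The user accepts if the count is at least $0.87\ell$. Bernstein's inequality bounds both errors by
\[
\exp\Bigl(-\frac{(0.09\ell)^2}{2(1.03\ell+0.03\ell)}\Bigr)\le e^{-\ell/300}=e^{-L}.
\]
Finally, $\log M\ge r^{2b}k/(16b)\ge c_bk(\Gamma k/L)^b$.
\end{IEEEproof}

\section{Converse Bounds via Volume and Metric Entropy}

\subsection{Gaussian signatures}

The maps $(\mu,V)\mapsto(S\mu+\mu_0,SVS^T)$, with $S$ block diagonal and symplectic, act transitively on $\mathcal G_b$. For $b=0$ we take $S=I$. They preserve the measure $\mathrm{vol}$ given by Lebesgue measure in $\mu$ times, for $b\ge1$, the invariant measure of $\mathrm{Sp}(2b,\mathbb R)/\mathrm U(b)$ in each block of $V$. Let $\mathcal B(s)=\{\psi\in\mathcal G_b:\bar n(\psi)\le s\}$.

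\begin{lemma}\label{lem:vol}
For all $s>0$, $\mathrm{vol}\,\mathcal B(s)=s^{D_b}\,\mathrm{vol}\,\mathcal B(1)\in(0,\infty)$.
\end{lemma}
\begin{IEEEproof}
For $b=0$ this is the volume of a Euclidean ball. For $b\ge1$, one block of $V$ has eigenvalues $e^{\pm2r_i}$ with $r_1\ge\dots\ge r_b\ge0$. In polar coordinates, the invariant measure of a symmetric space of noncompact type has radial density proportional to $\prod_\alpha(\sinh\alpha(r))^{m_\alpha}$, where $\alpha$ runs over the positive roots and $m_\alpha$ is the multiplicity \cite[Ch.~I, Thm.~5.8]{Helgason}. Here the positive roots are $r_i\pm r_j$ for $i<j$ and $2r_i$, all of multiplicity one.

Substitute $y_i=\sinh^2r_i$. Then $dy_i=\sinh(2r_i)\,dr_i$ and $\sinh(r_i-r_j)\sinh(r_i+r_j)=y_i-y_j$. The measure for one block becomes a constant times
\[
\prod_{i<j}(y_i-y_j)\,dy\,d\mu.
\]
By \eqref{eq:energy}, the block carries $\sum_iy_i+\|\mu\|^2/4$ photons. The scaling $(y,\mu)\mapsto(sy,\sqrt s\mu)$ multiplies this number by $s$, and multiplies the measure by $s^{b(b-1)/2+2b}=s^{b(b+3)/2}$. Take the product over the $k/b$ blocks.
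\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
Write $D=D_b$ and $\epsilon=L/8$. Let $g_m$ be one of the above maps that takes the vacuum to $\psi_m$.

\emph{The sets $g_m\mathcal B(\epsilon)$ are disjoint.} Let $W_\psi$ denote the Wigner density. A Gaussian integral, \eqref{eq:overlap} and $\det\bar V\ge\sqrt{\det V\det V'}=1$ give
\[
\Bigl(\int\!\sqrt{W_\psi W_{\psi'}}\Bigr)^2=\frac{e^{-\Delta^T\bar V^{-1}\Delta/4}}{\det\bar V}\le|\langle\psi|\psi'\rangle|^2.
\]
For any $\phi\in\mathcal G_b$, Jensen's inequality under $W_\phi$ now yields
\[
-\log|\langle\psi|\psi'\rangle|^2\le\KL(W_\phi\|W_\psi)+\KL(W_\phi\|W_{\psi'}).
\]
By \eqref{eq:energy} and $\det V=1$, the relative entropy of $W_\phi$ with respect to the vacuum density is $2\bar n(\phi)$. Relative entropy is invariant under invertible affine maps, so $\KL(W_\phi\|W_{\psi_m})\le2\epsilon$ for $\phi\in g_m\mathcal B(\epsilon)$. A common point of two of these sets would give $|\langle\psi_m|\psi_{m'}\rangle|^2\ge e^{-L/2}$, contradicting Lemma \ref{lem:fid}.

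\emph{Each set has small average energy.} Draw $\phi=(\mu,V)$ from the normalized volume on $\mathcal B(\epsilon)$. Its law is invariant under phase rotations of single modes, permutations within blocks, and permutations of blocks. Hence $\mathbb E\mu=0$ and $\mathbb E(V+\mu\mu^T)=\omega I$ for a scalar $\omega$. By \eqref{eq:energy}, $\omega\le1+2\epsilon/k$. If $g_m$ is given by $(S,\mu_0)$, then
\begin{align*}
4\,\mathbb E\bar n(g_m\phi)+2k&=\omega\tr SS^T+\|\mu_0\|^2\\
&\le(1+2\epsilon/k)(4kE+2k).
\end{align*}
Thus $\mathbb E\bar n(g_m\phi)\le s:=kE+(1+2E)\epsilon$.

By Markov's inequality, at least a fraction $1/(D+1)$ of $g_m\mathcal B(\epsilon)$ lies in $\mathcal B((1+1/D)s)$. Disjointness and Lemma \ref{lem:vol} give
\[
\frac{M\epsilon^D}{D+1}\le(1+1/D)^Ds^D\le e\,s^D.
\]
Since $s/\epsilon=1+2E+8kE/L$, the theorem follows.
\end{IEEEproof}

\subsection{Arbitrary block-product signatures}

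We first record an entropy bound for ellipsoids, of the kind introduced in \cite{KT}.

\begin{lemma}\label{lem:ell}
Let $n,d,\kappa>0$, and let $w_\iota>0$ be weights with $\#\{\iota:w_\iota\le u\}\le d\sqrt{u/n}$ for $0<u\le n$. Then the set of complex sequences $f$ with $\sum_\iota w_\iota|f_\iota|^2\le\kappa$ can be partitioned into at most $e^{6d}$ classes of squared $\ell^2$-diameter at most $12\kappa/n$.
\end{lemma}
\begin{IEEEproof}
Let $h^2=\kappa/(nd)$. If $w_\iota>n$, replace $f_\iota$ by zero. Otherwise round its real and imaginary parts toward zero to multiples of $h$. The squared error is at most $\kappa/n+2dh^2=3\kappa/n$, so the fibers of this map have the stated diameter.

A rounded sequence equals $hz$, where the $z_\iota$ are Gaussian integers with $\sum w_\iota|z_\iota|^2\le nd$. The number of such $z$ is at most
\[
e^d\prod_{w_\iota\le n}\Bigl(\sum_{a\in\mathbb Z}e^{-w_\iota a^2/n}\Bigr)^2\le e^d\prod_{w_\iota\le n}\frac{8n}{w_\iota},
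\]
because the inner sum is at most $1+\sqrt{\pi n/w_\iota}$. There are at most $d$ factors, and
\[
\sum_{w_\iota\le n}\log\frac n{w_\iota}=\int_0^n\#\{\iota:w_\iota\le u\}\frac{du}u\le2d.
\]
The claim follows from $3+\log8<6$.
\end{IEEEproof}

The next proposition places the outputs of one block in such an ellipsoid. It is here that the noise enters the converse.

\begin{proposition}\label{prop:embed}
There are weights $w_\iota\ge1$, a map $\psi\mapsto f(\psi)$ from pure $b$-mode states to unit vectors of $\ell^2$, and constants $C=C(b)$ and $K=K(b,E,N)$, such that for all $\psi,\psi'$ and all $u>0$,
\begin{align}
F\bigl(\Phi_N^{\otimes b}(\psi),\Phi_N^{\otimes b}(\psi')\bigr)&\ge|\langle f(\psi),f(\psi')\rangle|^2,\label{eq:e1}\\
\textstyle\sum_\iota w_\iota|f_\iota(\psi)|^2&\le C\bigl(1+\bar n(\psi)/E\bigr),\label{eq:e2}\\
\#\{\iota:w_\iota\le u\}&\le K\sqrt u+C(\Gamma u)^b.\label{eq:e3}
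\end{align}
\end{proposition}
\begin{IEEEproof}
Suppose $N\le2$. Let $f_\nu$, $\nu\in\mathbb N_0^b$, be the Fock amplitudes of $\psi$, and let $w_\nu=1+(\nu_1+\dots+\nu_b)/E$. Then \eqref{eq:e1} and \eqref{eq:e2} are immediate. The count in \eqref{eq:e3} is zero for $u<1$. For $u\ge1$ it is at most $(1+Eu)^b\le2^b(\sqrt u+(3\Gamma u)^b)$.

Now suppose $N>2$. We write $\lesssim$ for inequalities up to a factor depending only on $b$.

\emph{Reduction to a density.} The channel can be realized by heterodyning the input, adding $\mathcal{CN}(0,(N-1)I)$ noise to the outcome $\zeta$, and preparing the coherent state with the resulting amplitude. Indeed, the two channels agree on coherent inputs. After rescaling, the noisy outcome is
\[
U=\xi+Z\in\mathbb R^{2b},\qquad\xi=\sqrt{2/(N-1)}\,\zeta,
\]
with $Z$ standard normal and independent of $\xi$. Let $q$ be the density of $U$, which is smooth and positive. By monotonicity, the left side of \eqref{eq:e1} is at least $(\int\!\sqrt{qq'})^2$.

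Fix a smooth real $\chi$ with compact support in $(-1,1)^{2b}$ and $\sum_{a\in\mathbb Z^{2b}}\chi(\cdot-a)^2=1$. Let $f_{a,\nu}$, $\nu\in\mathbb Z^{2b}$, be the coefficients of $\chi(\cdot-a)\sqrt q$ in the orthonormal Fourier basis of the cube $I_a=a+(-1,1)^{2b}$. This expansion preserves inner products. Hence $f$ is a unit vector and \eqref{eq:e1} holds.

\emph{Smoothness.} Put $H=(1+\|Z\|)^{4b}$. For a multi-index $\beta$, the ratio $\partial^\beta q(y)/q(y)$ is the conditional expectation, given $U=y$, of a Hermite polynomial of degree $|\beta|$ in $Z$. For $|\beta|\le2b$, Jensen's inequality gives
\[
|\partial^\beta q(y)/q(y)|\lesssim\mathbb E[H\mid U=y]^{|\beta|/(4b)}.
\]
By the chain rule, $\partial^\alpha\sqrt q/\sqrt q$ is a linear combination of products of such ratios, of total order $|\alpha|$. So $|\partial^\alpha\sqrt q(y)|^2\lesssim q(y)\,\mathbb E[H\mid U=y]$ for $|\alpha|\le2b$. Parseval's identity and the product rule yield
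\begin{equation}\label{eq:sob}
\sum_\nu(1+\|\nu\|)^{4b}|f_{a,\nu}|^2\lesssim\mathbb E\bigl[H\,\eins\{U\in I_a\}\bigr].
\end{equation}

\emph{Weights.} Let $t_R(y)=\|y\|^2\eins\{\|y\|>R\}$. For a radius $R\ge2\sqrt{2b}$ to be chosen, define
\[
w_{a,\nu}=(1+\|\nu\|)^{4b}\bigl(1+t_R(a)/\Gamma\bigr).
\]
If $U\in I_a$, then $t_R(a)\le4t_{R/2}(U)\le16t_{R/4}(\xi)+16t_{R/4}(Z)$. Each point lies in at most $4^b$ of the cubes. By \eqref{eq:sob} and independence,
\[
\sum_{a,\nu}w_{a,\nu}|f_{a,\nu}|^2\lesssim1+\frac{\mathbb E\,t_{R/4}(\xi)+\mathbb E[H\,t_{R/4}(Z)]}{\Gamma}.
\]
The law of $\|\zeta\|^2$ is a mixture of Gamma laws of shape $j+b$ and unit scale, weighted by the probability that $\psi$ has $j$ photons. For $j\ge1$ the mean is $j+b\le(b+1)j$. As $2/(N-1)\le6/(N+1)$, these components contribute at most $6(b+1)\bar n(\psi)/(N+1)$ to $\mathbb E\,t_{R/4}(\xi)$. The contribution of $j=0$ and the term $\mathbb E[H\,t_{R/4}(Z)]$ tend to zero as $R\to\infty$, uniformly in $\psi$. Choose $R=R(b,E,N)$ so that their sum is at most $\Gamma$. This proves \eqref{eq:e2}.

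\emph{Counting.} The condition $w_{a,\nu}\le u$ forces $(1+\|\nu\|)^{4b}\le u$, which leaves $\lesssim\sqrt u$ values of $\nu$. For each of them, the number of possible $a$ is
\[
\lesssim R^{2b}+(\Gamma u)^b(1+\|\nu\|)^{-4b^2}.
\]
The last factor is summable over $\mathbb Z^{2b}$, which proves \eqref{eq:e3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem \ref{thm:prod}]
To a signature $\bigotimes_t\psi^{(t)}$ attach the positive integers
\[
\kappa_t=\bigl\lceil C(1+\bar n(\psi^{(t)})/E)\bigr\rceil.
\]
Their sum is at most $B:=\lceil2C+1\rceil k$. A list $(\kappa_t)$ is determined by its partial sums, so at most $2^B$ lists occur. Fix one, and put
\[
n_t=\max\{48B/L,\,24\kappa_t\},\qquad d_t=K\sqrt{n_t}+C(\Gamma n_t)^b.
\]
By Proposition \ref{prop:embed}, Lemma \ref{lem:ell} applies to block $t$ with parameters $(n_t,d_t,\kappa_t)$.

Suppose that two signatures with this list fall in the same class in every block. The squared distances $x_t$ between their vectors $f$ then satisfy $x_t\le1/2$ and $\sum_tx_t\le L/4$. By \eqref{eq:e1} and multiplicativity, the fidelity of their outputs is at least
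\[
\prod_t(1-x_t/2)^2\ge\prod_te^{-2x_t}\ge e^{-L/2}.
\]
This contradicts Lemma \ref{lem:fid}. Hence $\log M\le B+6\sum_td_t$.

Again let $\lesssim$ hide factors depending only on $b$. Since $L^b\le k$,
\begin{align*}
\textstyle\sum_tn_t^b&\le k(48B/L)^b+(24B)^b\lesssim k(k/L)^b,\\
\textstyle\sum_t\sqrt{n_t}&\le k\sqrt{48B/L}+24B\lesssim k\sqrt{k/L}.
\end{align*}
Therefore $\log M\lesssim(K+1)k\sqrt{k/L}+k(\Gamma k/L)^b$. The second term is the larger one once $k/L\ge K_0(b,E,N)$.
\end{IEEEproof}

\section{Scaling beyond $k\log k$}

Theorems \ref{thm:ach} and \ref{thm:conv} together give
\begin{equation}\label{eq:law}
\log M_k(\mathcal G_b,L)=D_b\log(k/L)+O(D_b)
\end{equation}
for $3\le L\le k$, with a constant depending only on $E$ and $N$. This is \eqref{eq:new1}, and \eqref{eq:new2} is the case $b=1$ of Theorem \ref{thm:prod}. Keeping $b$ and $L$ fixed in \eqref{eq:law} gives the capacity.

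\begin{corollary}
Fix $E>0$, $N\ge0$, $b\ge1$ and $L\ge3$. As $k\to\infty$ through multiples of $b$,
\[
\frac{\log M_k(\mathcal G_b,L)}{k\log k}\longrightarrow\frac{b+3}2.
\]
For coherent signatures the limit is $1$.
\end{corollary}

We now turn to the error regime of \eqref{eq:old}.

\begin{theorem}[Optimal scaling laws]\label{thm:scaling}
Fix $E>0$, $N\ge0$ and $\gamma>0$, and require both errors to be at most $k^{-\gamma}$. Then the logarithm of the largest number of users is
\begin{align*}
\mathcal G_0:&\quad k\log k-k\log\log k+O(k),\\
\mathcal G_1:&\quad 2k\log k-2k\log\log k+O(k),\\
\mathcal P_1:&\quad \Theta(k^2/\log k),\\
\mathcal G_k:&\quad \tfrac12k^2\log k-\tfrac12k^2\log\log k+O(k^2).
\end{align*}
For $\mathcal P_b$, with $b$ fixed and dividing $k$, it is $\Theta(k^{b+1}/\log^bk)$.
\end{theorem}
\begin{IEEEproof}
For large $k$, the value $L=\gamma\log k$ lies in the range of \eqref{eq:law} and of Theorem \ref{thm:prod}. Substitute it, and use $D_0=k$, $D_1=2k$ and $D_k=k^2/2+O(k)$.
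\end{IEEEproof}

\begin{remark}
The first line recovers \eqref{eq:old}. We did not use the achievability theorem of \cite{EN}, whose error bounds cannot hold as stated when $N>0$. Let $\lambda_1,\lambda_2$ be the errors of the first and second kind. Data processing for the relative entropy of displaced thermal states gives
\[
\|\alpha_m-\alpha_{m'}\|^2\log(1+\tfrac1N)\ge(1-\lambda_2)\log\tfrac1{\lambda_1}-\log2.
\]
An exponentially small $\lambda_1$, as asserted there, together with $\lambda_2\le1/2$ thus forces distances of order $\sqrt k$, and hence $\log M=O(k)$. The scaling law \eqref{eq:old} is nevertheless correct, by Theorem \ref{thm:scaling}.
\end{remark}

\section{Comparison to the Classical Gaussian Channel}

All receivers constructed above heterodyne each mode and then compute classically. Collective measurements can therefore change only the remainder in \eqref{eq:law} and the constant factor in Theorem \ref{thm:prod}.

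This is consistent with the classical capacity of $1/2$ per real dimension \cite{Optimal}. Coherent signatures control only the mean in \eqref{eq:het}, which is the classical situation. Squeezed signatures also control the covariance, and general signatures control the shape of the outcome distribution. The encoder remains deterministic, since each user has one fixed pure state. Quantum measurement noise supplies what a classical sender would have to generate by local randomization.

\section{Discussion}

The laws of Theorem \ref{thm:scaling} persist under loss. Consider the channel $|\alpha\rangle\mapsto S_N(\sqrt\tau\alpha)$ with fixed $0<\tau\le1$. Its heterodyne outcome, divided by $\sqrt\tau$, has the same law as that of $\Phi_{N'}$ with $N'+1=(N+1)/\tau$. This holds for coherent inputs and hence for all inputs, so our codes apply. Conversely, every code for this channel gives a code for $\Phi_0$, because the receiver can simulate the channel.

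We have not determined the coefficient of $D_b$ in the remainder of \eqref{eq:law}, nor the exact constants in Theorem \ref{thm:prod}. For $b\ge2$, the range $L>k^{1/b}$ of the converse is also open.

\section{Conclusion}

At fixed energy and noise, the $k\log k$ limit on deterministic identification over the bosonic channel comes from the restriction to coherent signatures. With polynomially vanishing errors, pure product signatures reach the order $k^2/\log k$, and pure Gaussian signatures reach $\frac12k^2\log(k/\log k)+O(k^2)$. Both laws are optimal within their classes and are attained by heterodyne detection.

\section{Tailbounds}\label{sec:tail}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tail}]
(a) The first estimate is the Chernoff bound for a centered normal variable of variance at most $\sigma^2\|u\|^2$.

For the second, let $\lambda_i$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. The centered quadratic form has the law of $\sum_i\lambda_i(g_i^2-1)$ with independent standard normal $g_i$. We have $\sum_i\lambda_i^2\le v:=\sigma^4\|A\|_F^2$ and $|\lambda_i|\le a:=\sigma^2\|A\|$. For $|x|\le1/4$,
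\[
\log\mathbb Ee^{x(g_i^2-1)}=-x-\tfrac12\log(1-2x)\le2x^2.
\]
Take $s=\min\{t/(4v),1/(4a)\}$. Markov's inequality bounds the probability by $e^{-st+2s^2v}\le e^{-st/2}$, as claimed.

(b) Let $X=\sum_i\varepsilon_iB_i$. For a unit vector $y$, Bessel's inequality gives $\sum_i(y^TB_iy)^2\le\|yy^T\|_F^2=1$. By Hoeffding's inequality, $\mathbb P(|y^TXy|>4l\sqrt b)\le2e^{-8l^2b}$. The unit sphere of $\mathbb R^{2b}$ has a $1/4$-net with at most $9^{2b}$ points, and $\|X\|\le2\max|y^TXy|$ over this net. The probability in question is thus at most $2\cdot81^be^{-8l^2b}\le2e^{-3l^2}\le2^{-l}$.
\end{IEEEproof}

\end{document}
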